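# Global Optimization of Gradient-$L^0$-Constrained Problems at the Sharp Rate $h^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the measure of the support of the gradient is a nonconvex constraint that is not weakly closed in $H^1$. We show that, for Dirichlet-type objectives on convex polytopes, problems with this constraint can nevertheless be solved to near-global optimality. On every shape-regular mesh of size $h$, solving $O(\log(1/h))$ convex problems and rounding their solutions gives an exactly feasible finite element function. Its objective value is within $Ch^{2/3}$ of the infimum in function space. No regularity of the relaxed solution is assumed. The exponent is optimal: whenever the infimum is not attained, even the global discrete minimum misses it by $ch^{2/3}$ on structured meshes that avoid countably many directions. We also prove matching upper and lower bounds for fractional Sobolev and perimeter regularization.

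## 1. Introduction

Solutions that are constant on large sets are sought in image reconstruction, in optimal control, and in the design of hollow bars under torsion. One way to obtain them is to limit the size of the set on which the unknown varies. This leads to the problem

$$
\begin{aligned}
\text{Minimize}\quad & f(u):=\tfrac12\|\nabla u\|_2^2+G(u)\quad\text{where } u\in H^1_0(\Omega)\\
\text{s.t.}\quad & \|\nabla u\|_0\le K .
\end{aligned}\tag{1.1}
$$

Here $G$ is a convex lower-order term and $\|\nabla u\|_0$ is the measure of $\{\nabla u\ne0\}$. We write $m$ for the infimum in (1.1), and $m_h$ for the minimum over feasible piecewise affine functions on a mesh of size $h$.

Dittrich, Herberg, Herzog and Müller (2025) treated this constraint by a difference-of-convex (DC) reformulation, which goes back to Gotoh, Takeda and Tono (2018) in finite dimensions. Their existence theory needs a space compactly embedded in $H^1$. They obtain one by adding $\frac\alpha2|\nabla u|^2_{H^\varepsilon}$ with $\varepsilon=1/4$ to the objective, although most of their computations use $\alpha=0$. The DC algorithm is only guaranteed to approach critical points. In one of their experiments, a continuation strategy changes the final objective value by more than a factor of two. This leaves open whether and how fast the discrete and regularized problems approximate (1.1), and whether a nearly global minimizer can be computed.

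The Lagrangian of (1.1) is the functional of Kohn and Strang (1986), whose convex relaxation is explicit. Attainment for constant loads was studied by Alibert, Bouchitté, Fragalà and Lucardesi (2013). Finite element methods for relaxed problems of this kind are analyzed by Carstensen and Plecháč (1997) and Bartels and Carstensen (2008). A relaxed solution is in general far from feasible, however. Numerical procedures that turn relaxed designs into classical ones were proposed by Pantz and Trabelsi (2008), among others.

Sharp estimates for unrelaxed problems are known for martensitic microstructure (Kohn and Müller 1994), its discretization (Chipot and Müller 1999; Lorent 2001), fractional surface energies (Rüland, Tissot, Tribuzio and Zillinger 2025), and compliance minimization (Kohn and Wirth 2014). These works concern homogeneous data, for which the relaxed solution is explicit. In (1.1) the relaxed solution is unknown, and its volume fraction is a priori only measurable. We are not aware of an earlier sharp rate in this situation.

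### Contributions

Under Assumption 3.1, which covers the energy minimization and optimal control problems of Dittrich et al. (2025), we prove the following in every dimension $d\ge2$.

1. **Global optimization (Theorem 4.7).** On any shape-regular mesh, Algorithm 1 returns with high probability a finite element function $w$ with
$$\|\nabla w\|_0\le K,\qquad m\le m_h\le f(w)\le m+Ch^{2/3}.$$
2. **Regularization (Theorem 5.1).** Fractional regularization of order $\varepsilon\in(0,\frac12)$ raises the infimum by at most $C\alpha^{1/(1+\varepsilon)}$. Perimeter regularization raises it by at most $C\alpha^{2/3}$.
3. **Sharpness (Theorem 5.3).** Both regularization rates are exact for *every* instance of (1.1) without a minimizer. So is the rate $h^{2/3}$ on structured meshes, apart from countably many facet directions. Such instances exist with smooth data (Example 5.4).

The method replaces a relaxed solution by a staircase of plateaus and ramps of height at most about $\ell$. This costs $\ell^2$. The mesh adds a cost $h$ for each of the $1/\ell$ ramps, so we take $\ell=h^{1/3}$. The main new ingredient is the rounding rule (4.5). In the gradient of the rounded function, the uncontrolled derivative of the volume fraction cancels to leading order, and minimality alone controls the remainder.

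Several ingredients have antecedents. Lemma 3.6 is a version of the difference quotient argument for the stress; cf. Carstensen and Müller (2002). Accumulating a density along a line is the idea of sum-up rounding (Sager, Bock and Diehl 2012). Refining a microstructure towards the boundary goes back to Kohn and Müller (1994). Bisecting a multiplier and merging two solutions is familiar from Jain and Vazirani (2001). That a misaligned mesh acts as a surface energy underlies the work of Chipot and Müller (1999) and Lorent (2001).

### Structure

Section 2 fixes notation. Section 3 derives stability estimates for the relaxed problem. Section 4 constructs the rounding and proves the main theorem. Section 5 treats regularization and the lower bounds. Appendix A lists the main symbols.

## 2. Notation and Preliminaries

We write $|A|$ for Lebesgue measure, $\chi_A$ for the indicator function, $\operatorname{Per}$ for perimeter, and $t_\pm=\max\{\pm t,0\}$. The relation $a\asymp b$ means $cb\le a\le Cb$. Functions on $\Omega$ are extended by zero unless stated otherwise. We set $\xi\wedge\eta=(\xi_i\eta_k-\xi_k\eta_i)_{i,k}$, $\operatorname{curl}V=\nabla\wedge V$, and
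$$|V|^2_{H^\varepsilon}=\int_\Omega\int_\Omega\frac{|V(x)-V(y)|^2}{|x-y|^{d+2\varepsilon}}\,dx\,dy .$$

A *mesh* is a conforming triangulation of $\overline\Omega$ by closed simplices (cells) of diameter at most $h$, with a fixed bound on the ratio of diameter to inradius. It is *quasi-uniform* if all diameters are at least $ch$. The space $U_h\subset H^1_0(\Omega)$ consists of the continuous, cellwise affine functions. Nodal interpolation $I_h$ reproduces affine functions and satisfies
$$|\nabla I_hv|\le C\operatorname{Lip}(v|_S)\quad\text{on each cell }S.\tag{2.1}$$

We use the following special case of the Main Theorem of Bousquet and Brasco (2016).

**Theorem 2.1.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $g\in L^\infty(\Omega)$. Let $F\colon\mathbb R^d\to\mathbb R$ be convex, with $F-\frac12|\cdot|^2$ convex on every segment that avoids the ball $B(0,R)$. Then every minimizer of $\int_\Omega F(\nabla u)-gu$ over $W^{1,1}_0(\Omega)$ satisfies*
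$$\|\nabla u\|_\infty\le C(d,R,\|g\|_\infty,\operatorname{diam}\Omega).$$

## 3. Convex Relaxation for Gradient Sparsity in Function Space

**Assumption 3.1 (Standing assumptions).**

1. $\Omega\subset\mathbb R^d$, $d\ge2$, is an open, bounded, convex polytope, and $K>0$.
2. $G(u)=\frac\gamma2\|u\|_2^2+G_0(u)$ with $\gamma\ge0$. The functional $G_0\colon L^2(\Omega)\to\mathbb R$ is convex with Lipschitz continuous gradient, and it is affine if $\gamma=0$.
3. $\nabla G_0$ maps bounded subsets of $L^2(\Omega)$ to bounded subsets of $L^\infty(\Omega)\cap BV(\Omega)$.
4. The unconstrained minimizer of $f$ is infeasible.

The last item only excludes the case in which (1.1) reduces to a convex problem.

**Example 3.2.** Items 2 and 3 hold for $G(u)=-\int_\Omega gu$ with $g\in L^\infty\cap BV$. They also hold, after division by $\alpha_2$, for the control objective
$$\tfrac12\|Tu-y_d\|_2^2+\tfrac{\alpha_1}2\|u\|_2^2+\tfrac{\alpha_2}2\|\nabla u\|_2^2,\qquad \alpha_1,\alpha_2>0,\quad y_d\in L^2(\Omega),\quad d\le3 .$$
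Here $T\colon L^2\to H^1_0\cap L^\infty$ is the solution operator of the Poisson equation.

Let $f_*=\min_{H^1_0}f$. Then $m>f_*$. Otherwise, by strong convexity, a feasible sequence would converge in $H^1_0$ to the unconstrained minimizer, which would be feasible by Fatou's lemma. We fix $0<\tau_0<\tau_1$ with
$$\tau_0^2|\Omega|\le m-f_*,\qquad \tfrac12\tau_1^2K\ge f(0)-f_*+1,\tag{3.1}$$
and consider $\tau\in[\tau_0,\tau_1]$.

Constants may depend on the data, on $\tau_0,\tau_1$, on the shape regularity, and on constants in the hypotheses of a statement. They never depend on $h$ or $\tau$. The mesh size is always assumed small in terms of the same quantities.

**Definition 3.3 (Relaxed pair).** A *relaxed pair* $(u,\theta)$ consists of $u\in H_0^1(\Omega)$ and a measurable $\theta\colon\Omega\to[0,1]$ such that $\nabla u=\theta p$ with $\int\theta|p|^2<\infty$. We call $p$ the *slope* and set $p=0$ where $\theta=0$. We define
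$$\mathcal L_\tau(u,\theta)=\tfrac12\int_\Omega\theta\,(|p|^2+\tau^2)\,dx+G(u),\qquad R(\tau)=\inf\mathcal L_\tau .$$

If $\nabla u=0$ outside $A$, then $\mathcal L_\tau(u,\chi_A)=f(u)+\frac12\tau^2|A|$. Hence
$$R(\tau)-\tfrac12\tau^2K\le m.\tag{3.2}$$
Both $\mathcal L_\tau(u,\theta)$ and $R(\tau)$ are Lipschitz in $\tau$ with constant $\tau_1|\Omega|$.

For fixed $u$, the optimal density is $\theta=\min\{1,|\nabla u|/\tau\}$. So $R(\tau)$ is the minimum of the convex functional
$$J_\tau(u)=\int_\Omega W_\tau(\nabla u)\,dx+G(u),\qquad W_\tau(\xi)=\begin{cases}\tau|\xi|,&|\xi|\le\tau,\\ \frac12(|\xi|^2+\tau^2),&|\xi|\ge\tau.\end{cases}$$

**Lemma 3.4 (Excess identity).** *There are a minimizer $u_\tau$ of $J_\tau$ and a field $\sigma\in\partial W_\tau(\nabla u_\tau)$ such that $g:=-\nabla G(u_\tau)=-\operatorname{div}\sigma$ and*
$$\|\nabla u_\tau\|_\infty+\|\sigma\|_\infty+\|g\|_\infty+\|g\|_{BV}\le C .$$
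*Put $q=\frac12(|\sigma|^2-\tau^2)$ and*
$$\begin{aligned}e_x(\theta,p)&:=\tfrac12\theta|p-\sigma(x)|^2+\theta q_-(x)+(1-\theta)q_+(x)\\&\phantom{:}=\tfrac12\theta(|p|^2+\tau^2)-\theta p\cdot\sigma(x)+q_+(x).\end{aligned}\tag{3.3}$$
*Then every relaxed pair satisfies*
$$\mathcal L_\tau(u,\theta)-R(\tau)=\mathcal E(u,\theta)+\mathcal D(u),\qquad \mathcal E(u,\theta):=\int_\Omega e_x(\theta(x),p(x))\,dx,\tag{3.4}$$
*where $\mathcal D(u):=G(u)-G(u_\tau)+\int g(u-u_\tau)\asymp\gamma\|u-u_\tau\|_2^2$.*

*Proof.* Since $J_\tau\ge f$ and $J_\tau(0)=f(0)$, a minimizer $u_\tau$ exists and is bounded in $H^1_0$. The chain rule for convex subdifferentials gives $\sigma\in L^2$. The function $g_0=\nabla G_0(u_\tau)$ is bounded in $L^\infty\cap BV$.

If $\gamma>0$, test $-\operatorname{div}\sigma+\gamma u_\tau=-g_0$ with $(\pm u_\tau-\|g_0\|_\infty/\gamma)_+$. As $\sigma\cdot\nabla u_\tau\ge0$, this gives $\gamma|u_\tau|\le\|g_0\|_\infty$. So $g$ is bounded in $L^\infty\cap BV$ in both cases. The function $u_\tau$ minimizes $\int W_\tau(\nabla u)-gu$, and Theorem 2.1 bounds $\nabla u_\tau$. Moreover $|\sigma|\le\max\{\tau,|\nabla u_\tau|\}$.

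The convex conjugate satisfies $W_\tau^*(\sigma)=q_+$, so $R(\tau)=\int(gu_\tau-q_+)+G(u_\tau)$. Integrating the second line of (3.3) and using $\int\sigma\cdot\nabla u=\int gu$ gives (3.4). The bounds on $\mathcal D$ follow from Assumption 3.1(2). ∎

We fix a bounded representative of $\sigma$. The next lemma shows that a pair with small excess cannot concentrate its density on few levels.

**Lemma 3.5 (Level estimate).** *If $(u,\theta)$ is a relaxed pair and $B\subset\mathbb R$ is a finite union of bounded intervals, then*
$$\int_{\{u\in B\}}\theta\,dx\le C\big(|B|+\mathcal E(u,\theta)\big).$$

*Proof.* By (3.3), $\frac12\tau^2\theta\le e_x(\theta,p)+\sigma\cdot\nabla u$. With $\Psi(t)=\int_0^t\chi_B$ we have
$$\int_{\{u\in B\}}\sigma\cdot\nabla u=\int_\Omega g\,\Psi(u)\le\|g\|_1|B| .\qquad∎$$

The following estimate replaces any regularity assumption on $\theta$.

**Lemma 3.6 (Transport estimate).** *Let $(u,\theta)$ be a relaxed pair with $|p|\le L$. Let $\xi\colon\mathbb R^d\to\mathbb R^d$ vanish outside $\Omega$ and have Lipschitz constant at most $1/3$. Then $\Phi=\mathrm{id}+\xi$ satisfies*
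$$\int_\Omega e_x\big(\theta(\Phi(x)),p(\Phi(x))\big)\,dx\le4\,\mathcal E(u,\theta)+C\big(\|\xi\|_\infty^2+\|D\xi\|_2^2\big).$$

*Proof.* The field $\eta=\Phi^{-1}-\mathrm{id}=-\xi\circ\Phi^{-1}$ has Lipschitz constant at most $1/2$, with $\|\eta\|_\infty=\|\xi\|_\infty$ and $\|D\eta\|_2\le C\|D\xi\|_2$. For $|t|\le1$ the map $\Psi_t=\mathrm{id}+t\eta$ is a bi-Lipschitz bijection of $\Omega$. The relaxed pair $(u_t,\theta_t)=(u,\theta)\circ\Psi_t^{-1}$ has excess
$$E(t)=\tfrac12\int_\Omega\theta\big(|D\Psi_t^{-\mathsf T}p|^2+\tau^2\big)\det D\Psi_t-\int_\Omega gu_t+\int_\Omega q_+ .$$

The second derivative of the first integral is bounded by $C\|D\eta\|_2^2$. The second integral is Lipschitz in $t$, with derivative
$$-\int_\Omega(g\circ\Psi_t)\,\nabla u\cdot D\Psi_t^{-1}\eta\,\det D\Psi_t .$$
This differs from the constant $-\int g\nabla u\cdot\eta$ by at most $C\|\eta\|_\infty(\|g\circ\Psi_t-g\|_1+\|D\eta\|_1)$. Moreover $\|g\circ\Psi_t-g\|_1\le C\|\eta\|_\infty\|g\|_{BV}$, by integration in $t$ for smooth $g$ and by approximation in general. Therefore
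$$E(1)+E(-1)\le2E(0)+C(\|\xi\|_\infty^2+\|D\xi\|_2^2).$$

Now $E(-1)\ge0$ and $\theta_1=\theta\circ\Phi$. The slope $D\Phi^{\mathsf T}(p\circ\Phi)$ of $(u_1,\theta_1)$ differs from $p\circ\Phi$ by at most $L|D\xi|$. The first line of (3.3) gives the claim. ∎

## 4. Rounding for Gradient Sparsity in a Discretized Setting

Throughout this section, $\ell:=h^{1/3}$.

**Definition 4.1 (Staircase).** A *staircase* $(v,A,P)$ consists of $v\in U_h$, a union of cells $A$, and a finite set $P\subset\mathbb R$ such that $v$ takes values in $P$ outside $A$. In particular $\|\nabla v\|_0\le|A|$. It is *$\tau$-good* if
$$\|\nabla v\|_\infty\le C,\qquad \#P\le C/\ell,\qquad \mathcal L_\tau(v,\chi_A)\le R(\tau)+C\ell^2 .$$

We shall construct a good staircase from any $u\in H_0^1(\Omega)$ with
$$\|\nabla u\|_\infty\le C,\qquad J_\tau(u)\le R(\tau)+C\ell^2 .\tag{4.1}$$

### 4.1. Smoothing

On all of $\mathbb R^d$, set
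$$\theta=\max\{\ell^2,\min\{1,|\nabla u|/\tau\}\},\qquad p=\nabla u/\theta .$$
The lower bound $\ell^2$ raises $\mathcal L_\tau$ by at most $\frac12\tau^2\ell^2|\Omega|$. Hence $|p|\le C$ and $\mathcal E(u,\theta)+\mathcal D(u)\le C\ell^2$.

Let $d_i$ be the distances to the hyperplanes containing the facets of $\Omega$, and put $r=(\sum_i1/d_i)^{-1}$ in $\Omega$. Then
$$c\operatorname{dist}(\cdot,\partial\Omega)\le r\le\operatorname{dist}(\cdot,\partial\Omega),\qquad|\nabla r|\le1,\qquad|D^2r|\le C/r .$$
Define $\kappa=\ell(r+\ell^2)^{-1/3}$ and the smoothing length $\delta=\kappa r$. Since $r^{-2/3}$ is integrable,
$$\delta\le C\ell,\qquad|\nabla\delta|\le\kappa\le\ell^{1/3},\qquad\delta|D^2\delta|\le C\kappa,\qquad\int_\Omega\kappa^2\le C\ell^2 .\tag{4.2}$$

Let $\varrho(z)=c_d(1+|z|^2)^{-d-3}$ have integral one. Its sixth moment is finite. For $x\in\Omega$ define
$$\bar u(x)=\int u(x+\delta(x)z)\varrho(z)\,dz,\qquad\bar\theta(x)=\int\theta(x+\delta(x)z)\varrho(z)\,dz,\qquad\bar p=\nabla\bar u/\bar\theta .$$
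These functions are smooth in $\Omega$. They satisfy $\ell^2\le\bar\theta\le1$, $|\nabla\bar u|\le C$ and $|\bar u-u|\le C\delta$. Thus $|\bar u|\le Cr$ and $\bar u\in H^1_0(\Omega)$.

**Lemma 4.2 (Local control).** *There is a function $\omega$ with $\sqrt{q_-}\le\omega\le C$ and*
$$\int_\Omega\bar\theta\,\omega^2+(1-\bar\theta)q_+\,dx\le C\ell^2\tag{4.3}$$
*such that, for fixed $M$, all $x\in\Omega$ and all $x'\in B(x,M\delta(x))$,*
$$\begin{gathered}\bar\theta(x')\asymp\bar\theta(x),\qquad1-\bar\theta(x')\asymp1-\bar\theta(x),\qquad\delta(x)|\nabla\bar\theta(x')|\le C\bar\theta(x),\\|\bar p(x')-\sigma(x)|+\delta(x)|D\bar p(x')|\le C\omega(x).\end{gathered}\tag{4.4}$$
*In particular $\mathcal E(\bar u,\bar\theta)\le C\ell^2$.*

*Proof.* Write $z=(y-x)/\delta(x)$, $z'=(y-x')/\delta(x')$ and $k(x,y)=\delta(x)^{-d}\varrho(z)$. Define
$$\omega(x)=\sqrt{q_-(x)}+\frac1{\bar\theta(x)}\int\theta(y)\Big(|p(y)-\sigma(x)|+\kappa(x)(1+|z|)\Big)k(x,y)\,dy .$$
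Since $\kappa|z|\le1+\ell^2|z|^6$ and $\bar\theta\ge\ell^2$, we have $\omega\le C$.

*Pointwise estimates.* If $M\ell^{1/3}\le1/2$, then $x'\in\Omega$, and $r,\kappa,\delta$ have comparable values at $x$ and $x'$. So $1+|z'|\asymp1+|z|$. The polynomial form of $\varrho$ gives
$$k(x',y)\asymp k(x,y),\qquad\delta(x)|\nabla_{x'}k(x',y)|\le Ck(x,y).$$
Integrating against $\theta$ and $1-\theta$ proves the first line of (4.4).

Differentiating the definition of $\bar u$ gives
$$\bar\theta(x')\big(\bar p(x')-\sigma(x)\big)=\int\theta(y)\Big(p(y)-\sigma(x)+\big(z'\cdot p(y)\big)\nabla\delta(x')\Big)k(x',y)\,dy .$$
By (4.2) and the kernel bounds, the right-hand side and $\delta(x)$ times its $x'$-derivative are bounded by $C\bar\theta(x)\omega(x)$. The quotient rule gives the second line of (4.4).

*Integral estimate.* Let $E(x)=\int e_x(\theta(y),p(y))k(x,y)\,dy$. By (3.3) and the Cauchy–Schwarz inequality,
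$$\bar\theta\omega^2+(1-\bar\theta)q_+\le C(E+\kappa^2).$$
Furthermore,
$$\int_\Omega E\,dx=\int\varrho(z)\int_\Omega e_x\big(\theta(x+\delta(x)z),p(x+\delta(x)z)\big)\,dx\,dz .$$
For $|z|\le\frac13\ell^{-1/3}$, Lemma 3.6 with $\xi=\delta z$ bounds the inner integral by $C\ell^2(1+|z|^2)$. For the other $z$ it is bounded by $C$, and these $z$ have $\varrho$-mass at most $C\ell^2$ by the moment bound. This proves (4.3). ∎

### 4.2. Staircase Rounding

Define the $C^1$ vector field
$$b=\begin{cases}\bar p/|\bar p|^2,&|\bar p|\ge\tau,\\(2\tau^2-|\bar p|^2)\,\bar p/\tau^4,&|\bar p|\le\tau,\end{cases}\qquad\text{and set}\qquad\Theta(x,s)=\int_0^s\bar\theta(x-s'b(x))\,ds' .$$
As a function of $\bar p$, the field $b$ is bounded and has bounded derivative. Also $1-b\cdot\bar p=(1-|\bar p|^2/\tau^2)_+^2$.

Let $a(t)=ht^3$ and $\Delta(t)=a(t+1)-a(t)$. Draw $\zeta$ uniformly from $[0,1)$ and put
$$t_j=\ell^{-1/3}+\zeta+j,\qquad a_j=a(t_j),\qquad j\in\mathbb N_0 .$$
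Then $\ell^2\le a_0\le2\ell^2$. The rounded function is $v=0$ on $\{|\bar u|<a_0\}$ and
$$v(x)=a_j-a_0+\max\big\{s\in[0,\Delta(t_j)]:\Theta(x,s)\le\bar u(x)-a_j\big\}\quad\text{if }a_j\le\bar u(x)<a_{j+1}.\tag{4.5}$$
On $\{\bar u\le-a_0\}$ we define $-v$ by the same rule with $(-\bar u,-b)$ in place of $(\bar u,b)$. By symmetry, we give local arguments only for positive values.

To see that (4.5) is well defined, suppose $\bar u(x)>\ell^2/4$ and put
$$t^+(x)=(\bar u(x)/h)^{1/3},\qquad\lambda(x)=\ell\,\bar u(x)^{2/3}.$$
Since $r(x)\ge c\bar u(x)\ge c\ell^2$, we have
$$h\le\lambda(x)\le C\delta(x),\qquad a'(t)\asymp\Delta(t)\asymp\lambda(x)\quad\text{for }|t-t^+(x)|\le1 .\tag{4.6}$$
Consequently all segments used below that start within distance $h$ of $x$ lie in a ball $B(x,M\delta(x))\subset\Omega$ with fixed $M$. On this ball (4.4) applies.

The function $\Theta(x,\cdot)$ is strictly increasing, and $\Theta(x,s)\le s$. So the maximum in (4.5) is continuous in $x$, equals $0$ at $\bar u=a_j$, and tends to $\Delta(t_j)$ as $\bar u\to a_{j+1}$. Hence $v$ is continuous. It vanishes near $\partial\Omega$ and satisfies $\|v-u\|_\infty\le C\ell$.

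Define the plateau values and the ramp set by
$$P=\{\pm(a_j-a_0):a_j\le\|\bar u\|_\infty+1\},\qquad N=\{v\notin P\}.$$
Then $\#P\le C/\ell$, and $N$ is open.

**Lemma 4.3 (Slope of the ramps).** *The function $v$ is $C^1$ on $N$, and*
$$|\nabla v(x')-\sigma(x)|\le C\omega(x)\qquad\text{for }x'\in N,\ |x-x'|\le h .$$
*Moreover $\operatorname{Lip}(v)\le C$.*

*Proof.* On $N$ the maximum $s$ in (4.5) solves $\Theta(x',s)=\bar u(x')-a_j$. Write $x_s=x'-sb(x')$. Below, $b$ and $Db$ are evaluated at $x'$, and all other functions under an integral at $x_{s'}$. The implicit function theorem gives
$$\bar\theta(x_s)\nabla v(x')=\nabla\bar u(x')-\int_0^s(I-s'Db)^{\mathsf T}\nabla\bar\theta\,ds' .$$
Since $\nabla\bar u=\bar\theta\bar p$ and the Hessian is symmetric,
$$\nabla\bar u(x')-\nabla\bar u(x_s)=\int_0^sD^2\bar u\,b\,ds'=\int_0^s(b\cdot\bar p)\nabla\bar\theta+\bar\theta\,D\bar p^{\mathsf T}b\,ds' .$$
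Combining the two identities yields
$$\bar\theta(x_s)\big(\nabla v(x')-\bar p(x_s)\big)=\int_0^s(b\cdot\bar p-1)\nabla\bar\theta+\bar\theta\,D\bar p^{\mathsf T}b+s'Db^{\mathsf T}\nabla\bar\theta\,ds' .$$

By (4.4), $\delta(x)|Db|\le C\omega(x)$ and
$$|b(x')\cdot\bar p(x_{s'})-1|\le C\omega(x)+Cq_-(x)\le C\omega(x).$$
As $s\le C\delta(x)$, the integrand is bounded by $C\bar\theta(x)\omega(x)/\delta(x)$. Together with (4.4), this proves the estimate.

In particular $|\nabla v|\le C$ on $N$. Since $v$ is continuous and takes only finitely many values outside $N$, it is $C$-Lipschitz along every segment in $\Omega$. ∎

We call a cell *cut* if it meets both $N$ and its complement.

**Lemma 4.4 (Probabilities).** *Let $x\in\Omega$ belong to the cell $S$. Then:*

1. *$\mathbb P(x\in N)\le C\bar\theta(x)$.*
2. *If $|\bar u(x)|\ge2\ell^2$, then $\mathbb P(x\notin N)\le C(1-\bar\theta(x))$.*
3. *If $|\bar u(x)|\ge\ell^2/2$, then $\mathbb P(S\text{ is cut})\le C\ell^2\,\bar\theta(x)\,|\bar u(x)|^{-2/3}$. Otherwise $S$ does not meet $N$.*

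*Proof.* We have $N\subset\{|\bar u|\ge\ell^2\}$, and $\bar u$ varies by at most $Ch=o(\ell^2)$ on $S$. So we may assume $\bar u(x)\ge\ell^2/2$. Then $\bar u>\ell^2/4$ and $\lambda\asymp\lambda(x)$ on $S$.

The function $t\mapsto a(t)+\Theta(x,\Delta(t))$ has derivative at least $a'(t)$. It is at most $\bar u(x)$ at $t^+(x)-1$ and at least $\bar u(x)$ at $t^+(x)$. So it equals $\bar u(x)$ at a unique $t^-(x)\in[t^+(x)-1,t^+(x)]$. By (4.5),
$$x\in N\iff t^-(x)<t_j<t^+(x)\ \text{ for some }j .\tag{4.7}$$

From (4.4) and (4.6),
$$\begin{aligned}a(t^+)-a(t^-)&=\Theta(x,\Delta(t^-))\le C\lambda\bar\theta,\\ a(t^-+1)-a(t^+)&=\Delta(t^-)-\Theta(x,\Delta(t^-))\le C\lambda(1-\bar\theta).\end{aligned}$$
Hence $t^+-t^-\le C\bar\theta$ and $1-(t^+-t^-)\le C(1-\bar\theta)$.

An interval $I$ contains some $t_j$ with probability at most $|I|$. Equality holds if $|I|\le1$ and $I\subset[\ell^{-1/3},\infty)$, which is the case for $I=(t^-,t^+)$ when $\bar u(x)\ge2\ell^2$. This proves items 1 and 2.

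By (4.4), $|\nabla\bar u|+|\nabla_x\Theta|\le C\bar\theta(x)$ on $S$. Implicit differentiation gives $|\nabla t^\pm|\le C\bar\theta(x)/\lambda(x)$ there. If $S$ is cut, then (4.7) and the connectedness of $S$ show that some $t_j$ lies in $t^+(S)\cup t^-(S)$. These two intervals have length at most $Ch\bar\theta(x)/\lambda(x)$, which proves item 3. ∎

**Theorem 4.5 (Rounding).** *Let $u$ satisfy (4.1), and let $A$ be the union of the cells that meet $N$. Then $(I_hv,A,P)$ is a staircase, and it is $\tau$-good with probability at least $1/2$.*

*Proof.* On a cell outside $A$, the function $v$ is constant with value in $P$. The gradient bound follows from Lemma 4.3 and (2.1).

Let $x$ lie in the interior of a cell $S$, and abbreviate $e=e_x(\chi_A(x),\nabla I_hv(x))$. There are three cases.

- If $S\subset N$, apply (2.1) to $y\mapsto v(y)-\sigma(x)\cdot y$. Lemma 4.3 gives $e\le C\omega(x)^2$.
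- If $S\cap N=\emptyset$, then $e=q_+(x)$. For $|\bar u(x)|<2\ell^2$ we use $q_+\le(1-\bar\theta)q_++C\bar\theta$.
- If $S$ is cut, then $e\le C$.

Lemma 4.4 therefore yields
$$\mathbb E\,\mathcal E(I_hv,\chi_A)\le C\int_\Omega\big(\bar\theta\omega^2+(1-\bar\theta)q_+\big)+C\int_{\{|\bar u|<2\ell^2\}}\bar\theta+C\ell^2\int_{\{|\bar u|\ge\ell^2/2\}}\frac{\bar\theta}{|\bar u|^{2/3}} .$$
The first term is at most $C\ell^2$ by (4.3). Lemma 3.5, applied to $(\bar u,\bar\theta)$, gives $\int_{\{|\bar u|\le t\}}\bar\theta\le Ct$ for $t\ge\ell^2$. So the second term is at most $C\ell^2$. The last integral is bounded by the sum of $Ct^{1/3}$ over dyadic $t\le C$, hence by a constant.

Finally, $\|I_hv-u\|_\infty\le C\ell$ gives $\mathcal D(I_hv)\le C(\mathcal D(u)+\ell^2)\le C\ell^2$. By (3.4), the nonnegative random variable $\mathcal L_\tau(I_hv,\chi_A)-R(\tau)$ has expectation at most $C\ell^2$. Markov's inequality finishes the proof. ∎

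### 4.3. Enforcing the Constraint

A good staircase nearly minimizes the Lagrangian. To solve (1.1), we also need its volume to lie in $[K-C\ell^2,K]$. We achieve this by merging two staircases.

Let $(v,A,P)$ and $(v',A',P')$ be staircases, and let $\psi=v'-v$. For $t\ge0$ set
$$w_t=v+I_h\max\{-t,\min\{t,\psi\}\},\qquad P_t=P'\cup(P+t)\cup(P-t).$$
A cell has type I if $|\psi|<t$ on it, type II if $|\psi|>t$ on it, and type III otherwise. Let $A_t$ consist of the type I cells in $A'$, the type II cells in $A$, and the type III cells in $A\cup A'$.

Types change only at $t=0$ and at the vertex values of $|\psi|$. The *candidates* are $(v,A,P)$ and the triples $(w_t,A_t,P_t)$, where $t$ runs through these breakpoints and one point of each complementary interval in $[0,\infty)$.

**Lemma 4.6 (Merging).** *Suppose that both staircases are $\tau$-good and $|A|\le K<|A'|$. Then all candidates are $\tau$-good staircases, and one of them has volume in $[K-C\ell^2,K]$.*

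*Proof.* We have $w_t=v'$ on type I cells and $w_t=v\pm t$ on type II cells. On a type III cell outside $A\cup A'$, the function $\psi$ is constant and $w_t=v'$. So $(w_t,A_t,P_t)$ is a staircase with $\#P_t\le C/\ell$. By (2.1), $|\nabla w_t-\nabla v|\le C|\nabla\psi|\le C$.

Let $Z_t$ be the union of the type III cells that lie in exactly one of $A,A'$. On such a cell in $A'$, the function $v'$ is within $Ch$ of $P\pm t$. On such a cell in $A$, the function $v$ is within $Ch$ of $P'\pm t$. Lemma 3.5 gives
$$|Z_t|\le C(h/\ell+\ell^2)\le C\ell^2\qquad\text{for every }t\ge0 .$$

On $Z_t$ the excess density of $(w_t,\chi_{A_t})$ is bounded. On type III cells in both $A$ and $A'$,
$$|\nabla w_t-\sigma|\le C(|\nabla v-\sigma|+|\nabla v'-\sigma|).$$
On all other cells the density equals that of one of the given staircases. Hence $\mathcal E(w_t,\chi_{A_t})\le C\ell^2$. Also $|w_t-v|\le|\psi|+Ch$, so $\mathcal D(w_t)\le C(\mathcal D(v)+\mathcal D(v')+h^2)$. Thus every candidate is good.

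List the candidate sets starting with $A$ and continuing by increasing $t$. The last one is $A'$. Types I and II persist under small changes of $t$. For cells in both or neither of $A,A'$, membership in $A_t$ does not depend on the type. So consecutive sets differ by a subset of some $Z_t$, and the volume passes $K$ in a step of size at most $C\ell^2$. ∎

### 4.4. Algorithmic Treatment

Applying Theorem 4.5 to $u=u_\tau$ shows that good staircases exist. Since $J_\tau(v)\le\mathcal L_\tau(v,\chi_A)$, there is a constant $L_0$ such that, for $L\ge L_0$, the convex problem
$$\text{Minimize}\quad J_\tau(u)\quad\text{where }u\in U_h\qquad\text{s.t.}\quad\|\nabla u\|_\infty\le L\tag{4.8}$$
has value at most $R(\tau)+C\ell^2$. Any feasible point of (4.8) that is optimal up to $\ell^2$ therefore satisfies (4.1).

**Algorithm 1 (Relaxation and rounding).**
*Input:* a mesh, $\tau_0,\tau_1$ as in (3.1), and $L\ge L_0$.

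The subroutine $\mathrm{Round}(\tau)$ solves (4.8) to accuracy $\ell^2$. It applies Theorem 4.5 with $\lceil\log_2(1/h)\rceil$ independent values of $\zeta$ and returns the staircase $(v,A,P)$ with the least value of $f(v)+\frac12\tau^2|A|$.

1. Set $\tau'\gets\tau_0$ and $\tau\gets\tau_1$. Compute $(v',A',P')\gets\mathrm{Round}(\tau')$ and $(v,A,P)\gets\mathrm{Round}(\tau)$.
2. While $\tau-\tau'>\ell^2$, call $\mathrm{Round}$ at the midpoint. If the returned volume exceeds $K$, replace $\tau'$ and its staircase. Otherwise replace $\tau$ and its staircase.
3. Among the candidates of Section 4.3 with volume at most $K$, choose one of largest volume and return its function $w$.

**Theorem 4.7 (Global optimality up to $h^{2/3}$).** *Under Assumption 3.1, on every mesh of sufficiently small size $h$, Algorithm 1 solves $O(\log(1/h))$ convex problems. With probability at least $1-Ch\log(1/h)$, it returns $w\in U_h$ with*
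$$\|\nabla w\|_0\le K,\qquad m\le m_h\le f(w)\le m+Ch^{2/3}.$$
*Outside a set of measure at most $K$, this function takes at most $Ch^{-1/3}$ values.*

*Proof.* Each call of $\mathrm{Round}$ fails to return a good staircase with probability at most $h$. Suppose that no call fails.

In step 1 we have $|A'|>K$. Otherwise (3.1) would give
$$m\le f(v')\le R(\tau_0)+C\ell^2\le f_*+\tfrac12\tau_0^2|\Omega|+C\ell^2<m .$$
We also have $|A|\le K$, because
$$f_*+\tfrac12\tau_1^2|A|\le R(\tau_1)+C\ell^2\le f(0)+1 .$$

Step 2 preserves $|A|\le K<|A'|$. On termination $\tau-\tau'\le\ell^2$, so both staircases are $\tau$-good. By Lemma 4.6, the output is $\tau$-good and has volume in $[K-C\ell^2,K]$. With (3.2),
$$f(w)\le R(\tau)-\tfrac12\tau^2K+C\ell^2\le m+C\ell^2 .\qquad∎$$

Letting $h\to0$ in the last display and using the continuity of $R$ gives the following.

**Corollary 4.8.** *$m=\max_{\tau\in[\tau_0,\tau_1]}\big(R(\tau)-\tfrac12\tau^2K\big)$.*

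**Remark 4.9.** Apart from (4.8), the algorithm evaluates explicit integrals, solves one monotone scalar equation per vertex and sample, and scans a list whose length is linear in the number of vertices. We treat these operations as exact and have not tested the method numerically. The DC algorithm of Dittrich et al. (2025) does not increase its penalized objective. If it is started at $w$, that objective stays below $m+Ch^{2/3}$.

## 5. Regularization and Sharpness of the Rates

### 5.1. Upper Bounds for the Regularized Problems

Fix $\varepsilon\in(0,\frac12)$. With $u$ ranging over $H_0^1(\Omega)$, define
$$\begin{aligned}m^{\rm frac}_\alpha&=\inf\big\{f(u)+\tfrac\alpha2|\nabla u|^2_{H^\varepsilon}:\|\nabla u\|_0\le K\big\},\\ m^{\rm per}_\alpha&=\inf\big\{f(u)+\alpha\operatorname{Per}(A;\Omega):|A|\le K,\ \nabla u=0\text{ a.e. outside }A\big\}.\end{aligned}$$
The first is the regularization of Dittrich et al. (2025). The second is of the type introduced by Ambrosio and Buttazzo (1993).

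**Theorem 5.1 (Cost of regularization).** *For small $\alpha>0$,*
$$0\le m^{\rm frac}_\alpha-m\le C\alpha^{1/(1+\varepsilon)},\qquad0\le m^{\rm per}_\alpha-m\le C\alpha^{2/3}.$$

*Proof.* Take a quasi-uniform mesh and a good staircase $(w,A,P)$ from Theorem 4.7.

*Perimeter.* On a cell of $A$ adjacent to a cell outside $A$, the function $w$ is within $Ch$ of $P$. By Lemma 3.5, these cells have total volume at most $C\ell^2$. Hence $\operatorname{Per}(A;\mathbb R^d)\le C\ell^2/h+C\le C/\ell$. Choosing $h\asymp\alpha$ proves the second bound.

*Fractional seminorm.* Let $Q(z)=\int_{\mathbb R^d}|\nabla w(x+z)-\nabla w(x)|^2dx$. For $0<|z|\le1$, apply Lemma 3.6 to $(w,\chi_A)$ with
$$\xi(x)=z\min\Big\{1,\frac{\operatorname{dist}(x,\mathbb R^d\setminus\Omega)}{3|z|}\Big\}.$$
In $\Omega$ this field equals $z$ outside a strip of measure $C|z|$, and $\|D\xi\|_2^2\le C|z|$. Thus
$$\int_\Omega\chi_A(x+z)\,|\nabla w(x+z)-\sigma(x)|^2dx\le C(\ell^2+|z|).$$
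Together with $\|\nabla w-\chi_A\sigma\|_2^2\le C\ell^2$ and $\|\chi_A(\cdot+z)-\chi_A\|_1\le C|z|/\ell$, this gives
$$Q(z)\le C(\ell^2+|z|/\ell)=C(h+|z|)/\ell .$$

For $|z|<h$ we use that $\nabla w$ is cellwise constant and that $|S\cap(S'-z)|\le C|z|h^{d-1}$ for distinct cells $S,S'$:
$$\begin{aligned}Q(z)&\le C|z|+C|z|h^{d-1}\sum_{\operatorname{dist}(S,S')\le h}\big|\nabla w|_S-\nabla w|_{S'}\big|^2\\&\le C|z|+\frac{C|z|}{h^{d+1}}\int_{|y|\le3h}Q(y)\,dy\le\frac{C|z|}\ell .\end{aligned}$$
So $Q(z)\le C\min\{1,|z|/\ell\}$ for all $z$. As $\varepsilon<\frac12$,
$$|\nabla w|^2_{H^\varepsilon}\le\int Q(z)|z|^{-d-2\varepsilon}dz\le C\ell^{-2\varepsilon}.$$
Choosing $\ell^{2+2\varepsilon}\asymp\alpha$ proves the first bound. ∎

### 5.2. A Criterion for Existence

Fix a maximizer $\tau$ in Corollary 4.8 and the corresponding $\sigma$. Let $v_n\in H^1_0(\Omega)$ satisfy $\nabla v_n=0$ outside sets $A_n$ with $|A_n|\le K$, and write $\chi_n=\chi_{A_n}$. By (3.4),
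$$\eta_n:=f(v_n)-m=\mathcal E(v_n,\chi_n)+\mathcal D(v_n)+\tfrac12\tau^2(K-|A_n|).\tag{5.1}$$
In particular $\|\nabla v_n-\chi_n\sigma\|_2^2\le2\eta_n$.

Suppose that $\eta_n\to0$. Along a subsequence, $v_n\rightharpoonup u$ in $H_0^1$ and $\chi_n\overset*\rightharpoonup\theta$ in $L^\infty$, with
$$\nabla u=\theta\sigma,\qquad\int_\Omega\theta=K,\qquad\theta q_-+(1-\theta)q_+=0 .\tag{5.2}$$
Thus $|\sigma|\ge\tau$ on $\{\theta>0\}$, and $|\sigma|=\tau$ on $\{0<\theta<1\}$.

The pair $(u,\theta)$ has zero excess. Let $\Omega'\Subset\Omega$, and apply Lemma 3.6 with $\xi$ equal to $-z$ times a fixed cutoff function. For small $z$ this gives
$$\int_{\Omega'}\theta(x)\,|\sigma(x+z)-\sigma(x)|^2dx\le C_{\Omega'}|z|^2 .$$
Given scales $s_n\to0$, it follows for large $n$ that
$$F_n(x):=s_n^{-d}\int_{B(x,2s_n)}|\nabla v_n(y)-\chi_n(y)\sigma(x)|^2dy\quad\text{satisfies}\quad\int_{\Omega'}\theta F_n\le C_{\Omega'}(\eta_n+s_n^2).\tag{5.3}$$

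Let $\varphi_n$ be a standard mollifier at scale $s_n$, supported in $B(0,s_n)$, and put $\tilde\chi_n=\varphi_n*\chi_n$. Then also $\tilde\chi_n\overset*\rightharpoonup\theta$.

**Proposition 5.2 (Coarse minimizing sequences give a minimizer).** *If $\eta_n=o(s_n^2)$ and*
$$\int_\Omega\tilde\chi_n(1-\tilde\chi_n)\,dx\to0,\tag{5.4}$$
*then (1.1) has a global minimizer.*

*Proof.* *Case $\gamma>0$.* By (5.1), $u=u_\tau$ and $\|v_n-u\|_2=o(s_n)$. So $\varphi_n*\nabla(v_n-u)\to0$ in $L^2$, and therefore $\varphi_n*(\chi_n\sigma)\to\theta\sigma$ in $L^2$. Continuity of translations of $\sigma$ in $L^2$ gives $\tilde\chi_n\sigma\to\theta\sigma$. Hence $\tilde\chi_n\to\theta$ in $L^2(\{\theta>0\})$, and (5.4) shows that $\theta$ is an indicator function. Then $u$ is feasible by (5.2), and $f(u)\le m$ by lower semicontinuity.

*Case $\gamma=0$.* Since $\operatorname{curl}\nabla(\varphi_n*v_n)=0$,
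$$\nabla\tilde\chi_n(x)\wedge\sigma(x)=\int\nabla\varphi_n(x-y)\wedge\big(\chi_n(y)\sigma(x)-\nabla v_n(y)\big)\,dy .$$
So $|\nabla\tilde\chi_n\wedge\sigma|^2\le CF_n/s_n^2$. By (5.3), $\theta\,\nabla\tilde\chi_n\wedge\sigma$ is bounded in $L^2_{\rm loc}(\Omega)$.

Consider the weak-$*$ closed space
$$\mathcal A=\{a\in L^\infty(\Omega):\operatorname{curl}(a\nabla u)=0\text{ in }\Omega\}.$$
It contains $1$. It is stable under multiplication by the Lipschitz function $u$, because $\nabla u\wedge\nabla u=0$.

It is also stable under multiplication by $\theta$. To see this, let $\pi(t)=3t^2-2t^3$. Since $|\pi(t)-t|\le t(1-t)$ on $[0,1]$, we have $\pi(\tilde\chi_n)\overset*\rightharpoonup\theta$. For $a\in\mathcal A$, (5.4) and the Cauchy–Schwarz inequality give
$$\operatorname{curl}\big(\pi(\tilde\chi_n)\,a\nabla u\big)=6\,\tilde\chi_n(1-\tilde\chi_n)\,a\,\theta\,\nabla\tilde\chi_n\wedge\sigma\to0\quad\text{in }L^1_{\rm loc}(\Omega).$$
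So $\theta a\in\mathcal A$. Thus $\mathcal A$ contains all polynomials in $(u,\theta)$. By the monotone class theorem, it contains all bounded Borel functions of $(u,\theta)$.

Since $\nabla u\neq0$ on $\{\theta>0\}$, each level set of $u$ meets $\{\theta>0\}$ in a null set. Also $|\{\theta=1\}|\le K\le|\{\theta>0\}|$. We can therefore choose $\beta\in\mathbb R$ such that
$$A=\{\theta=1\}\cup\{0<\theta<1,\ u\le\beta\}$$
has measure $K$.

For $t>0$, the function $a_t=\theta^{-1}\chi_{A\cap\{\theta>t,\,|u|>t\}}$ belongs to $\mathcal A$ and has compact support in $\Omega$. So $a_t\nabla u$ is the gradient of a Lipschitz function on $\mathbb R^d$. That function is constant on the connected set $\mathbb R^d\setminus\overline\Omega$, so it may be taken in $H_0^1(\Omega)$.

As $t\to0$, we have $a_t\nabla u\to\chi_A\sigma$ in $L^2$. Hence $\chi_A\sigma=\nabla w$ for some $w\in H_0^1(\Omega)$. By (5.2), $\mathcal E(w,\chi_A)=0$. Since $\mathcal D=0$ and $|A|=K$, identity (5.1) gives $f(w)=m$. ∎

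### 5.3. Lower Bounds

Let $\mathcal N$ be a finite set of unit vectors. A quasi-uniform family of meshes is *structured with normals $\mathcal N$* if, for each compact subset of $\Omega$ and all small $h$, every facet meeting that subset has a normal in $\mathcal N$. The standard uniform triangulations of a cube are an example. The set
$$\mathcal N^*=\{\nu\in\mathbb S^{d-1}:|\{\sigma=\pm\tau\nu\}|>0\}$$
is at most countable and does not depend on the meshes.

**Theorem 5.3 (Sharpness).** *Suppose that (1.1) has no global minimizer. Then, as $\alpha\to0$,*
$$m^{\rm frac}_\alpha-m\asymp\alpha^{1/(1+\varepsilon)},\qquad m^{\rm per}_\alpha-m\asymp\alpha^{2/3}.$$
*On every structured family of meshes with $\mathcal N\cap\mathcal N^*=\emptyset$, as $h\to0$,*
$$m_h-m\asymp h^{2/3}.$$

*Proof.* The upper bounds are Theorems 4.7 and 5.1. If a lower bound fails, we construct a sequence satisfying the hypotheses of Proposition 5.2, which is a contradiction. It suffices to verify (5.4) on each $\Omega'\Subset\Omega$. We use the identity and the Poincaré inequality
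$$2\tilde\chi_n(1-\tilde\chi_n)(x)=\iint\varphi_n(x-y)\varphi_n(x-y')|\chi_n(y)-\chi_n(y')|^2\,dy\,dy'\le Cs_n^{1-d}\operatorname{Per}(A_n;B(x,s_n)).\tag{5.5}$$

*Perimeter regularization.* Suppose that $\eta_n+\alpha_n\operatorname{Per}(A_n;\Omega)=o(s_n^2)$ with $s_n=\alpha_n^{1/3}\to0$. Then $s_n\operatorname{Per}(A_n;\Omega)\to0$. Integrating (5.5) gives (5.4).

*Fractional regularization.* Suppose that $\eta_n+\alpha_n|\nabla v_n|^2_{H^\varepsilon}=o(s_n^2)$ with $s_n^{2+2\varepsilon}=\alpha_n\to0$, and put $A_n=\{\nabla v_n\ne0\}$. By (3.3) and the Fenchel inequality,
$$e_x(1,p)\ge\tfrac12(|p|^2+\tau^2)-W_\tau(p)=\tfrac12(\tau-|p|)_+^2 .$$
So $\chi_n-\min\{1,|\nabla v_n|/\tau\}\to0$ in $L^2$. The identity in (5.5) then gives
$$\int_{\Omega'}\tilde\chi_n(1-\tilde\chi_n)\le o(1)+Cs_n^{2\varepsilon}|\nabla v_n|^2_{H^\varepsilon}\to0 .$$

*Discretization.* Suppose that $v_n\in U_{h_n}$ is feasible and $\eta_n=o(h_n^{2/3})$. Put $A_n=\{\nabla v_n\ne0\}$, and choose $s_n$ with
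$$h_n+\sqrt{\eta_n}=o(s_n),\qquad s_n^3=o(h_n).$$
On $\{\theta\in\{0,1\}\}$, the weak convergence of $\tilde\chi_n\in[0,1]$ is strong, so this set contributes $o(1)$ to (5.4). Because $\mathcal N\cap\mathcal N^*=\emptyset$, the rest of $\Omega'$ is covered up to a null set, as $t\to0$, by the increasing sets
$$X_t=\{x\in\Omega':\theta(x)\ge t,\ \operatorname{dist}(\sigma(x),\mathbb R\mathcal N)\ge t\}.$$

Let $Y_n$ be the union of the cells in $A_n$ that share a facet with a cell outside $A_n$. On such a facet $v_n$ is constant. Hence, for large $n$, $\nabla v_n\in\mathbb R\mathcal N$ on $Y_n$ near $\Omega'$. For $x\in X_t$, this and quasi-uniformity give
$$\operatorname{Per}(A_n;B(x,s_n))\le\frac C{h_n}|Y_n\cap B(x,2s_n)|\le\frac{Cs_n^d}{t^2h_n}F_n(x).$$
By (5.5) and (5.3),
$$\int_{X_t}\tilde\chi_n(1-\tilde\chi_n)\le\frac{C_{\Omega'}\,s_n^3}{t^3h_n}\to0 .$$
This proves (5.4). ∎

We do not claim the converse, that attainment implies faster rates. The following example shows that the theorem applies with smooth data and without exceptional directions.

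**Example 5.4 (Nonattainment).** Let $n(x)=|M(x-x_0)|$, where $M$ is a positive diagonal matrix that is not a multiple of the identity, chosen so that $\{n\le4\}\subset\Omega$. Choose two smooth functions:

- $\psi$ is nonincreasing, vanishes on $[3,\infty)$, and has $\psi'<0$ exactly on $(2,3)$. It is so small that $u^*=\psi(n)$ satisfies $|\nabla u^*|<1$.
- $\phi\in C_c^\infty(1,4)$ satisfies $0\le\phi\le1$ and $\{\phi=1\}=[2,3]$.

For any $\gamma\ge0$, set
$$\sigma=-\phi(n)\frac{\nabla n}{|\nabla n|},\qquad G(u)=\tfrac\gamma2\|u-u^*\|_2^2+\int_\Omega u\operatorname{div}\sigma,\qquad K=\int_\Omega|\nabla u^*| .$$
Then $\sigma\in\partial W_1(\nabla u^*)$ and $\operatorname{div}\sigma=\nabla G(u^*)$. So (3.4) holds with $\tau=1$ and $u_1=u^*$. Put $m^*=R(1)-K/2$.

No feasible $w$ has $f(w)\le m^*$. Indeed, (3.4) would force $\nabla w=\chi_A\sigma$ with $|A|=K$ and $A\subset\{2\le n\le3\}$. On this shell, $w=\Psi(n)$ for a Lipschitz function $\Psi$, and $|\Psi'(n)||\nabla n|=\chi_A$. Since $|\nabla n|$ is positive and nonconstant on each level set of $n$, this forces $\Psi'=0$, contradicting $K>0$.

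As $f_*\le f(u^*)\le m^*$, Assumption 3.1(4) holds. For every $\tau$,
$$R(\tau)-\tfrac12\tau^2K\le\mathcal L_\tau(u^*,|\nabla u^*|)-\tfrac12\tau^2K=m^* .$$
Choosing $\tau_0\le1\le\tau_1$, Corollary 4.8 gives $m=m^*$ with maximizer $\tau=1$. So the infimum is not attained. Each set $\{\sigma=\pm\nu\}$ lies on a line, so $\mathcal N^*=\emptyset$.

For these data, $m_h-m\asymp h^{2/3}$ on every structured family of meshes, and $m^{\rm frac}_\alpha-m\asymp\alpha^{4/5}$ for $\varepsilon=1/4$. In particular, no method that returns feasible functions in $U_h$ can improve the exponent in Theorem 4.7.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $m$, $m_h$ | continuous infimum and discrete minimum |
| $\tau$ | slope threshold; $\tau^2/2$ is the multiplier of the constraint |
| $\theta$, $p$ | density and slope, $\nabla u=\theta p$ (Definition 3.3) |
| $\mathcal L_\tau$, $J_\tau$, $R(\tau)$ | Lagrangian, its convex reduction, and their minimum |
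| $\sigma$, $q$, $\mathcal E$, $\mathcal D$ | dual field and excess quantities (Lemma 3.4) |
| $\ell$, $\delta$, $\lambda$ | $h^{1/3}$, smoothing length, and local step height |
| $\bar u$, $\bar\theta$, $\bar p$, $\omega$ | smoothed quantities and local error (Lemma 4.2) |
| $N$, $P$ | ramp set and plateau values (Section 4.2) |
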